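\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\Pf}{\mathcal P}
\newcommand{\barw}{\overline w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimizing Non-decomposable Performance Measures:\\ Short Proofs for SPADE and STAMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers for imbalanced data are often scored by a nonlinear function of their true positive and true negative rates. Narasimhan, Kar and Jain showed that two families of such scores can be optimized one data point at a time: concave ones by a primal-dual method, SPADE, and pseudo-linear ones by an alternating method, STAMP.

We give short proofs of both guarantees, with the original rates and confidence levels. The SPADE theorem follows from one telescoping sum and the Azuma--Hoeffding inequality. The STAMP theorem follows from the SPADE theorem for a linear score and a three-line lemma about ratios. That lemma replaces the whole original case analysis, and it applies to every regular pseudo-linear measure, whereas the original analysis of noise treats the $F_1$-measure with balanced classes.
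\end{abstract}

\section{Introduction}
When one label is rare, accuracy says little about a classifier, and measures such as the H-mean or the F-measure are used in its place. These are not averages over data points, so a single point does not supply an unbiased gradient. Narasimhan, Kar and Jain \cite{NKJ} overcame this by ascending a weighted sum of the two class rates while adapting the weights. Their paper has one principal guarantee for each of two classes of measures. We reprove both.

{\bf Concave Performance Measures} (Theorem~\ref{thm:spade}; Theorem 4 of \cite{NKJ}): After $T$ points, SPADE has excess error $O(\sqrt{\log(1/\delta)/T})$ with probability $1-\delta$. The original proof bounds a running saddle value from above and from below by two regret analyses. It relies on a lemma characterizing bounded dual regions, carries sampling errors through the nonlinear link, and averages the dual iterates. We treat the primal and dual updates as one step. The running saddle value then cancels within each round, no dual average is formed, and sampling errors enter only linear expressions.

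{\bf Pseudo-linear Performance Measures} (Theorem~\ref{thm:stamp}; Theorem 9 of \cite{NKJ}): STAMP reaches excess error $\epsilon$ with $\widetilde O(1/\epsilon^2)$ points. The original proof uses two lemmas on exact updates, a six-part lemma on inexact updates, and four cases according to the signs and sizes of the errors. The cases arise because two denominators are bounded separately, each while multiplying a quantity of unknown sign. We keep their ratio intact until it multiplies the excess error, which is nonnegative, so no cases are needed. The result for exact updates (Theorem 8 of \cite{NKJ}) is a special case.

No result of \cite{NKJ} is used in our proofs. We do not treat its extension of SPADE to the G-mean.

\section{Related Works}
The algorithms and rates are due to \cite{NKJ}, as is the choice of the three martingales in Appendix~\ref{app:spade}. The telescoping estimate is Zinkevich's \cite{Z}. Viewing descent-ascent as one projected iteration is standard for saddle-point problems, and the closest precedent for our first proof is the analysis of Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS}. They control the noise uniformly over comparators with an auxiliary sequence of iterates. That device is unnecessary here, since the primal comparator is fixed and the noise is linear in the dual comparator. Agrawal and Devanur \cite{AD} use online learning of Fenchel dual variables to maximize a concave function of an average. Narasimhan, Cotter and Gupta \cite{NCG} place SPADE in a family of three-player games.

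The alternating scheme is Dinkelbach's method \cite{D}. Its error estimate in terms of a ratio of denominators goes back to Schaible \cite{S}, and Lemma~\ref{lem:ratio} is that estimate with two error terms carried along. Orzan and Precup \cite{OP} study the method with approximately solved subproblems, and Kar et al.\ \cite{K} extend the approach of \cite{NKJ} to quantification measures. Recently, Kot{\l}owski, Wydmuch and Dembczy\'nski \cite{KWD} tracked the optimal ratio by stochastic approximation. Their bounds hold in expectation and concern a different algorithm, which is given a class probability estimator.

\section{Problem Setting}
Points $(x_t,y_t)$ are drawn i.i.d., with $y_t\in\{-1,+1\}$ and $p=\Pr[y_t=1]\in(0,1)$. Models lie in a closed convex set $\W\subset\R^d$ on which $\|w\|\le R$. Given a concave, Lipschitz, bounded reward function $r$, put
\[
r_t^+(w)=\frac{\mathbf 1(y_t=1)}{p}\,r(y_t,w^\top x_t),\qquad
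r_t^-(w)=\frac{\mathbf 1(y_t=-1)}{1-p}\,r(y_t,w^\top x_t).
\]
Write $r_t=(r_t^+,r_t^-)$, and let $u(w)=(P(w),N(w))=\mathbb E\,r_t(w)$ be the vector of class rates. Instances are bounded, so there are constants $B,M$ with $\|r_t(w)\|\le B$ and $\|\nabla r_t^\pm(w)\|\le M$ on $\W$. Here $\nabla$ denotes a supergradient and norms are Euclidean. Both coordinates of $u$ are concave and continuous. Inequalities between vectors are coordinatewise.

We use the Azuma--Hoeffding inequality \cite{Az,H} in the following form. If $X_1,\dots,X_T$ is an adapted sequence with values in $[-c,c]$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\frac1T\sum_{t=1}^T\bigl(X_t-\mathbb E[X_t\mid\text{past}]\bigr)\le c\sqrt{\frac{2\log(1/\delta)}{T}}.
\end{equation}

\section{Concave Performance Measures}
Let $\Pf_\Psi(w)=\Psi(u(w))$. As in \cite[Section 4.2]{NKJ}, the link $\Psi:\R^2\to\R$ is concave, Lipschitz and nondecreasing in each argument. A \emph{stability function} $\delta_\Psi$ is one that satisfies $\Psi(u+(\epsilon,\epsilon))\le\Psi(u)+\delta_\Psi(\epsilon)$ for all $u$ and all $\epsilon>0$. A Lipschitz link has a linear one, $L_\Psi\epsilon$. For $\theta=(\alpha,\beta)$, the conjugate is
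\[
\Psi^*(\theta)=\inf_{u\in\R^2}\{\ip{\theta}{u}-\Psi(u)\}.
\]
The dual feasible set $\A\subseteq\R^2$ is closed and convex, and it contains the \emph{sufficient dual region} $\A_\Psi$. By the definition of that region, this gives
\begin{equation}\label{eq:dual}
\Psi(u)=\inf_{\theta\in K}\{\ip{\theta}{u}-\Psi^*(\theta)\},
\qquad\text{where } K=\{\theta\in\A:\Psi^*(\theta)>-\infty\}.
\end{equation}

\subsection{The Stochastic Primal-dual Method}
From $(w_1,\theta_1)\in\W\times\A$, SPADE performs the projected updates
\begin{align*}
w_{t+1}&=\Pi_\W\Bigl(w_t+\tfrac1{\sqrt t}\bigl(\alpha_t\nabla r_t^+(w_t)+\beta_t\nabla r_t^-(w_t)\bigr)\Bigr),\\
\theta_{t+1}&=\Pi_\A\Bigl(\theta_t+\tfrac1{\sqrt t}\bigl(s_t-r_t(w_t)\bigr)\Bigr),\qquad s_t=\nabla\Psi^*(\theta_t),
\end{align*}
and returns $\barw=\frac1T\sum_{t\le T}w_t$.\footnote{This is the update analyzed in \cite[Appendix B]{NKJ}. Line 11 of the pseudocode there prints the opposite sign for $s_t$.} As in the original analysis, the supergradients $s_t$ are taken to exist and to be bounded, say $\|s_t\|\le S$. In particular $\theta_t\in K$. Section~\ref{sec:conj} explains why this convention is needed.

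\subsection{Convergence Analysis for SPADE}
\begin{thm}\label{thm:spade}
Let $L=\sup_{(\alpha,\beta)\in K}(\alpha+\beta)$. Then $L\epsilon\le\delta_\Psi(\epsilon)$ for every $\epsilon>0$, and with probability at least $1-\delta$,
\[
\max_{w\in\W}\Pf_\Psi(w)-\Pf_\Psi(\barw)\le
2LB\sqrt{\frac{2\log(3/\delta)}{T}}+\frac{2R^2+L^2+L^2M^2+(B+S)^2}{\sqrt T}.
\]
In particular, for $\delta\le1/2$ the excess error is $O\bigl(\delta_\Psi\bigl(\sqrt{\log(1/\delta)/T}\bigr)\bigr)$.
\end{thm}

The proof is in Appendix~\ref{app:spade}. Its opening lines place $K$ in the triangle $\{\theta\ge0:\alpha+\beta\le L\}$. After that, it uses the link only through \eqref{eq:dual} at the points $u(w)$. The displayed bound therefore also covers the H-mean with nonnegative rewards and the Q-mean with rewards at most $1$. For these one takes the conjugate over $[0,\infty)^2$ and $(-\infty,1]^2$ respectively, with the dual regions of \cite[Table 1]{NKJ}.

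\subsection{The Case of Unbounded Dual Supergradients}\label{sec:conj}
The bound on $s_t$ is absent from the statement of \cite[Theorem 4]{NKJ}. It enters the proof there as the assertion that $\Psi^*$ is Lipschitz, and every measure tabulated there has $S\le\sqrt2$. Some such bound is necessary: Appendix~\ref{app:example} shows that with unrestricted supergradients SPADE can converge to the worst model.

The bound can always be arranged, so it excludes no link. Following \cite{AD}, take the conjugate over a box:
\[
\Psi_Q^*(\theta)=\min_{u\in Q}\{\ip{\theta}{u}-\Psi(u)\},\qquad Q=[-B,B]^2.
\]
A minimizer is a supergradient, so $S=\sqrt2B$ suffices. Let $\A$ be the triangle above. For $u\in Q$ we have
\[
\Psi(u)\le\ip{\theta}{u}-\Psi_Q^*(\theta)\le\ip{\theta}{u}-\Psi^*(\theta).
\]
Hence \eqref{eq:dual} holds on $Q$ with $\Psi_Q^*$ in place of $\Psi^*$, and the same proof applies.

\section{Pseudo-linear Performance Measures}
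Now consider, for $a,b\in\R^2$, the measure
\[
F(w)=\frac{a_0+\ip{a}{u(w)}}{q(w)},\qquad q(w)=1+\ip{b}{u(w)},
\]
and put $\theta(v)=a-vb$. The regularity conditions of \cite[Appendix D]{NKJ} allow this normalization of $q$, and require constants $q_-<q_+$ such that
\[
0<q_-\le q(w)\le q_+\quad\text{and}\quad\theta(F(w))\ge0\qquad\text{for all }w\in\W.
\]
The convergence rate defined there is $\eta=1-q_-/q_+$. For example, $F_1$ with $p=1/2$ and rewards in $[0,m)$, $m<2$, has $q_\pm=1\pm m/2$ and $\eta=2m/(2+m)$. Let $w^*$ maximize $F$, and write $\Delta(w)=F(w^*)-F(w)$.

\subsection{Alternate-maximization with Errors}
The valuation of a model $w$ at a level $v$ is
\[
V(w,v)=a_0+\ip{\theta(v)}{u(w)}=v+q(w)\bigl(F(w)-v\bigr).
\]
The exact procedure, AMP, sets $v=F(w)$ and moves to a maximizer of $V(\cdot,v)$. The following lemma, proved in Appendix~\ref{app:ratio}, permits errors in both steps.

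\begin{lem}\label{lem:ratio}
Let $w,w'\in\W$, $v\in\R$ and $\xi\ge0$. If $V(w',v)\ge V(w^*,v)-\xi$, then
\[
\Delta(w')\le\eta\,\Delta(w)+\frac{\eta}{1-\eta}\,|v-F(w)|+\frac{\xi}{q_-}.
\]
\end{lem}

Without errors, each step multiplies $\Delta$ by at most $\eta$, which is Theorem 8 of \cite{NKJ}. For $F_1$ with $p=1/2$ the three coefficients are $\frac{2m}{2+m}$, $\frac{2m}{2-m}$ and $\frac{2}{2-m}$. These are exactly the coefficients produced by the case analysis in \cite[Appendix E]{NKJ}.

STAMP carries out both steps from samples. It starts from any $w_1\in\W$, which in \cite{NKJ} comes from a preliminary run at level $0$. Epoch $e\ge1$ has two stages.
\begin{enumerate}
\item \emph{Level stage.} Average $r_t(w_e)$ over $n_e$ fresh points, and substitute the average for $u(w_e)$ in the formula for $F$. Let $v_e$ be the nearest point to this value in the interval $I=\{v:\theta(v)\ge0\}$, or any point of $I$ if the value is undefined.
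\item \emph{Model stage.} From $w_e$, take $n_e$ projected supergradient steps on $\ip{\theta(v_e)}{r_t(\cdot)}$, using fresh points and step sizes $1/\sqrt t$ for $t=1,\dots,n_e$. Let $w_{e+1}$ be the average iterate.
\end{enumerate}

\begin{thm}\label{thm:stamp}
There are constants $c,\epsilon_0>0$, depending only on $a_0,a,b,q_\pm,B,M,R$, with the following property. For $\epsilon\le\epsilon_0$, let
\[
E=\Bigl\lceil\log_{1/\eta}\Bigl(\frac1\epsilon\log^2\frac1\epsilon\Bigr)\Bigr\rceil,
\qquad n_e=\Bigl\lceil c\,\eta^{-2e}\log\frac{7E}{\delta}\Bigr\rceil.
\]
Then $\Delta(w_E)\le\epsilon$ with probability at least $1-\delta$, and the number of points used is
\[
O\Bigl(\frac1{\epsilon^2}\log^4\frac1\epsilon\,\Bigl(\log\log\frac1\epsilon+\log\frac1\delta\Bigr)\Bigr).
\]
\end{thm}

The proof is in Appendix~\ref{app:stamp}. The pseudocode of \cite{NKJ} is written for $F_1$ with $p=1/2$. It omits the projection and the normalization of the sample sums, both of which its analysis needs. It also passes on the last iterate, although its analysis invokes online-to-batch conversion, which concerns the average. The end of Appendix~\ref{app:stamp} covers the last iterate as well, and shows that for this measure the restriction to $I$ can be dropped.

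\begin{thebibliography}{99}
\bibitem{AD} S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. \emph{SODA}, 2015. arXiv:1410.7596.
\bibitem{Az} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19:357--367, 1967.
\bibitem{D} W. Dinkelbach. On nonlinear fractional programming. \emph{Management Science} 13:492--498, 1967.
\bibitem{HLPR} N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019. arXiv:1812.05217.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{K} P. Kar, S. Li, H. Narasimhan, S. Chawla and F. Sebastiani. Online optimization methods for the quantification problem. \emph{KDD}, 2016. arXiv:1605.04135.
\bibitem{KWD} W. Kot{\l}owski, M. Wydmuch and K. Dembczy\'nski. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.
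\bibitem{NCG} H. Narasimhan, A. Cotter and M. Gupta. Optimizing generalized rate metrics through game equilibrium. arXiv:1909.02939, 2019.
\bibitem{NKJ} H. Narasimhan, P. Kar and P. Jain. Optimizing non-decomposable performance measures: a tale of two classes. \emph{ICML}, 2015. arXiv:1505.06812.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19:1574--1609, 2009.
\bibitem{OP} A. Orzan and R. Precup. Dinkelbach type approximation algorithms for nonlinear fractional optimization problems. \emph{Numer. Funct. Anal. Optim.}, 2023.
\bibitem{S} S. Schaible. Fractional programming. II, On Dinkelbach's algorithm. \emph{Management Science} 22:868--873, 1976.
\bibitem{Z} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

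\appendix

\section{Proof of Theorem~\ref{thm:spade}}\label{app:spade}
\begin{proof}
Let $\theta=(\alpha,\beta)\in K$. Testing the definition of $\Psi^*$ at $(n,0)$, $(0,n)$ and $-n(\epsilon,\epsilon)$ gives, by monotonicity and stability,
\[
-\infty<\Psi^*(\theta)+\Psi(0)\le n\min\{\alpha,\ \beta,\ \delta_\Psi(\epsilon)-\epsilon(\alpha+\beta)\}
\qquad(n=1,2,\dots).
\]
The minimum must be nonnegative. Thus $\theta\ge0$ on $K$, and $L\epsilon\le\delta_\Psi(\epsilon)$.

Write the two updates as $z_{t+1}=\Pi_{\W\times\A}(z_t+g_t/\sqrt t)$, where $z_t=(w_t,\theta_t)$ and $\|g_t\|^2\le G:=L^2M^2+(B+S)^2$. Fix a maximizer $w^*$ of $\Pf_\Psi$. For any $\theta\in K$, put $z=(w^*,\theta)$ and $d_t=\|z_t-z\|^2$, so that $d_t\le4R^2+2L^2$ for $t\le T$. Projection does not increase the distance to $z$, so $d_{t+1}\le d_t-2\ip{g_t}{z-z_t}/\sqrt t+G/t$. Multiplying by $\sqrt t/2$ and summing gives
\begin{equation}\label{eq:tel}
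\sum_{t=1}^T\ip{g_t}{z-z_t}
\le\sum_{t=1}^T\Bigl(\frac{\sqrt t-\sqrt{t-1}}2\,d_t+\frac{G}{2\sqrt t}\Bigr)
\le(2R^2+L^2+G)\sqrt T.
\end{equation}
On the other hand, the supergradient inequalities for $\ip{\theta_t}{r_t(\cdot)}$ and for $\Psi^*$ give
\begin{align}
\ip{g_t}{z-z_t}
&\ge\ip{\theta_t}{r_t(w^*)-r_t(w_t)}+\Psi^*(\theta)-\Psi^*(\theta_t)-\ip{\theta-\theta_t}{r_t(w_t)}\notag\\
&=\bigl[\ip{\theta_t}{r_t(w^*)}-\Psi^*(\theta_t)\bigr]-\bigl[\ip{\theta}{r_t(w_t)}-\Psi^*(\theta)\bigr].\label{eq:step}
\end{align}

Let $\tau=B\sqrt{2\log(3/\delta)/T}$. Apply \eqref{eq:azuma}, with failure probability $\delta/3$ each, to the sequences $-\ip{\theta_t}{r_t(w^*)}$, $r_t^+(w_t)$ and $r_t^-(w_t)$. None of them involves $\theta$. Since $z_t$ is determined by the past, the first bracket in \eqref{eq:step} has conditional mean $\ip{\theta_t}{u(w^*)}-\Psi^*(\theta_t)\ge\Pf_\Psi(w^*)$. Its average is therefore at least $\Pf_\Psi(w^*)-L\tau$. For the second bracket, concavity of $u$ gives
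\[
\frac1T\sum_t r_t(w_t)\le\frac1T\sum_t u(w_t)+(\tau,\tau)\le u(\barw)+(\tau,\tau).
\]
Average \eqref{eq:step} and use \eqref{eq:tel}. With probability at least $1-\delta$, simultaneously for all $\theta\in K$,
\[
\Pf_\Psi(w^*)\le\ip{\theta}{u(\barw)}-\Psi^*(\theta)+2L\tau+\frac{2R^2+L^2+G}{\sqrt T}.
\]
By \eqref{eq:dual}, the infimum over $\theta$ is the stated bound. The last assertion follows from $L\epsilon\le\delta_\Psi(\epsilon)$ if $L>0$. If $L=0$, the link is constant and the excess error is zero.
\end{proof}

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
\begin{proof}
Put $\rho=q(w^*)/q(w')$. Subtracting $v$ from both sides of the hypothesis and dividing by $q(w')$ gives $F(w')-v\ge\rho\,(F(w^*)-v)-\xi/q_-$. This rearranges to
\[
\Delta(w')\le(1-\rho)\Delta(w)+(1-\rho)(F(w)-v)+\xi/q_-.
\]
Since $1-\eta\le\rho\le1/(1-\eta)$, we have $1-\rho\le\eta$ and $|1-\rho|\le\eta/(1-\eta)$. As $\Delta(w)\ge0$, the lemma follows.
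\end{proof}

\section{Proof of Theorem~\ref{thm:stamp}}\label{app:stamp}
\begin{proof}
Fix an epoch $e$, condition on the past, and let $\tau_e=\sqrt{\log(7E/\delta)/n_e}\le\eta^e/\sqrt c$. The constants in $O(\tau_e)$ below do not depend on $c$, $e$, $\epsilon$ or $\delta$.

Apply \eqref{eq:azuma} to both coordinates of $\pm r_t(w_e)$. Except with probability $4\delta/(7E)$, the sample average is within $2B\tau_e$ of $u(w_e)$. For large $c$, the denominator is at least $q_-/2$ on the segment joining these two points, so the fractional-linear link has bounded gradient there. Since $F(w_e)\in I$, moving to $I$ cannot increase the error. Hence $|v_e-F(w_e)|=O(\tau_e)$, and in particular $\theta(v_e)$ is bounded by a constant.

Now condition on $v_e$ too. The model stage is SPADE for the linear link $\ip{\theta(v_e)}{\cdot}$, with $\A=\{\theta(v_e)\}$ and $s_t=0$. By Theorem~\ref{thm:spade}, except with probability $3\delta/(7E)$, we have $V(w_{e+1},v_e)\ge V(w^*,v_e)-O(\tau_e)$.

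For large $c$, Lemma~\ref{lem:ratio} and a union bound now give, with probability at least $1-\delta$,
\[
\Delta(w_{e+1})\le\eta\,\Delta(w_e)+\eta^{e+1}\qquad(1\le e<E).
\]
Thus $\eta^{-e}\Delta(w_e)$ grows by at most $1$ per epoch, and
\[
\Delta(w_E)\le\Bigl(\frac{\Delta(w_1)}\eta+E\Bigr)\eta^E
\le\frac{\Delta(w_1)/\eta+E}{\log^2(1/\epsilon)}\,\epsilon.
\]
This is at most $\epsilon$ for small $\epsilon$, because $\Delta$ is bounded and $E=O(\log(1/\epsilon))$. The number of points used is $2\sum_{e<E}n_e=O(\eta^{-2E}\log(7E/\delta))$, which is the stated bound.
\end{proof}

\paragraph{The last iterate.}
Harvey et al.\ \cite[Section 3.1]{HLPR} prove the following. Let a convex $1$-Lipschitz function be given on a closed convex set of diameter $1$, with unbiased stochastic subgradients whose noise has norm at most $1$. After $n$ projected steps of size $1/\sqrt t$, the last iterate has error $O(\log n\,\log(1/\delta)/\sqrt n)$ with probability at least $1-\delta$.

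By rescaling, this applies to the model stage with step sizes a suitable constant times $1/\sqrt t$. Use it in place of Theorem~\ref{thm:spade}, with $n_e=\lceil c\,\eta^{-2e}(E+\log(1/\delta))^4\rceil$. Both stages then have error $O(\eta^e\log c/\sqrt c)$. The same recursion follows for large $c$, and the number of points is still $\widetilde O(1/\epsilon^2)$.

\paragraph{The restriction to $I$.}
For $F_1$ with $p=1/2$, the link is $2P/(2+P-N)$ and $I=[0,2]$. Let the rewards lie in $[0,m)$ with $m<2$. For large $c$, on the event used above, the sample rates satisfy $\widehat P\ge0$ and $\widehat N<2$. The estimated level then already lies in $I$.

\section{An Example with Unbounded Dual Supergradients}\label{app:example}
Take $\Psi=\min$, and let $\A$ be the segment from $(1,0)$ to $(0,1)$. Then $\Psi^*$ is $0$ on $\A$ and $-\infty$ elsewhere. Let $\W=[-1,1]$, $p=1/2$ and $r(y,\hat y)=y\hat y$, with $x=2$ on positives and $x=1$ on negatives. Thus $\Pf_\Psi(w)=\min\{2w,-w\}$, whose maximum is $0$. We restrict the models to $\W=[0,1]$, on which $w=1$ is the worst.

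The vector $(0,2\sqrt t+4)$ is a supergradient of $\Psi^*$ at $(1,0)$, and its mirror image is one at $(0,1)$. With these choices and $\theta_1=(1,0)$, the dual iterate alternates between the two endpoints. The primal direction $h_t$ then satisfies $|h_t|\le4$, with conditional mean $2$ for odd $t$ and $-1$ for even $t$.

The computation \eqref{eq:tel}, applied to $w_t$ alone with comparator $1$, gives $\sum_t h_t(1-w_t)\le O(\sqrt T)$. Take expectations and pair consecutive rounds, using $|w_{t+1}-w_t|\le4/\sqrt t$. This yields $\mathbb E[1-\barw]=O(1/\sqrt T)$, so $\Pf_\Psi(\barw)\to-1$ in probability.

\end{document}
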